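\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\swapnumbers
\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rel}{rel}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\SC}{SC}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\nmax}{n_{\max}}

\begin{document}

\title{Short Proofs for Swap Equilibria under Vertex Destruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  \noindent
  We give simpler proofs of the main results of Kliemann, Shirazi Sheykhdarabadi,
  and Srivastav (2016) on \emph{swap equilibria} (SE) in the \emph{vertex destruction model}.
  In this game, $n \geq 3$ players form a connected graph, one vertex is destroyed at random,
  and each player wants to stay connected to as many others as possible.
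  \par\smallskip\noindent
  Suppose first that the vertex is drawn uniformly from those that separate the most pairs
  (the max-sep vertices).
  We verify the known SE family that yields the $\Omega(n^{3/2})$ lower bound on worst-case
  social cost, over its full parameter range, with two cases instead of five.
  We also show that no tree with exactly one max-sep vertex is an SE if $n \geq 6$.
  This threshold is best possible, whereas the original statement assumes $n \geq 8$,
  and our argument closes a gap in the proof given in the arXiv version.
  If the vertex is drawn uniformly from all vertices, a single local swap shows that
  each SE is two-connected or a star, with no use of block decompositions or Menger's theorem.
\end{abstract}

\section{Introduction}

Network formation games ask which graphs arise when the vertices are selfish players
who decide on their own edges.
In the \emph{destruction model}, the players care about robustness.
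One element of the graph will be destroyed according to a known random rule,
and a player's cost is the expected number of players that she can no longer reach afterwards.
The social cost is the total of these costs.
A graph is a \emph{swap equilibrium} (SE) if no player gains by deleting one of her edges
or by exchanging it for another one.

This work concerns the destruction of a vertex.
The \emph{uniform destroyer} draws it uniformly from all vertices.
The \emph{extreme destroyer} draws it uniformly from the \emph{max-sep vertices},
which are those whose destruction separates the largest number of pairs.
In the second case, a swap can change both the effect of an attack and the place
where the attack happens.

\subsection*{Previous and Related Work}

Two starting points of the area are the models of Jackson and Wolinsky~\cite{JW96}
and of Fabrikant et al.~\cite{FLM03}.
Swap equilibria are due to Alon et al.~\cite{ADHL13}, who studied them for distance-based costs.
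The destruction model, for edges, is due to Kliemann~\cite{Kli11}.
Related games combine edge destruction with distances~\cite{CLMM16}
or let an attack spread through non-immunized vertices~\cite{GJK16}.

Kliemann, Shirazi Sheykhdarabadi, and Srivastav~\cite{KSS16} introduced vertex destruction
and studied its SE.
Their abstract singles out three results, the first two of which concern
their central case, the extreme destroyer.
\begin{itemize}
\item A clique with pendant paths of suitable length is an SE of social cost
  $\Omega(n^{3/2})$ \cite[Thm.~17]{KSS16}.
  The proof goes through five kinds of swaps.
\item For $n \geq 8$, no SE is a tree with exactly one max-sep vertex
  \cite[last theorem of Sec.~6]{KSS16}.
  The proof rests on three computations with sums of squares.
\item Under the uniform destroyer, an SE is two-connected or a tree,
  and in the latter case a star \cite[Thm.~13, Cor.~14]{KSS16}.
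  The proof uses Menger's theorem to show that certain swaps merge the blocks
  along a path of the block-cutvertex tree.
\end{itemize}
They also conjectured that under the extreme destroyer, and for large $n$,
each SE has a cycle and at least two max-sep vertices.
The model is taken up again in the dissertations~\cite{Shi17,Gla19};
as we recall it, Glazik's~\cite{Gla19} addresses these conjectures.
We did not have the proofs in these dissertations or in the journal version
of~\cite{KSS16} at hand.
All comparisons below, and all theorem numbers, refer to the arXiv version of~\cite{KSS16}.

\subsection*{Our Contribution}

We prove all three results from the definitions, without relying on any earlier result.

For the lower bound (Theorem~\ref{thm:lower}), we keep the construction of~\cite{KSS16}
and its whole parameter range.
We only ask whether the deviating player leaves a pendant path.
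If she does, her cost goes from below $n/2$ to above $n/2$.
If she does not, one inequality shows that no new max-sep vertex appears.
No cost difference has to be computed.

For trees (Theorem~\ref{thm:tree}), we use the same two kinds of swaps as~\cite{KSS16}:
a branch is moved to a leaf, or the max-sep vertex reconnects to one of its branches.
What is new is how the swaps are chosen.
The moving branch is selected by an extremal argument, after which
the comparisons take one line each, and the second swap needs no case distinction on degrees.
This gives the result for all $n \geq 6$, which is best possible.
The extremal choice also repairs the original proof,
whose swap can make the swapping player worse off (Remark~\ref{rem:gap}).

For the uniform destroyer (Theorem~\ref{thm:uniform}),
a neighbor of a cutvertex swaps to another neighbor of that cutvertex.
This swap, and the weighing of its gain against its loss,
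come from \cite[Thm.~1]{ADHL13} and are used for edge destruction and for trees in~\cite{KSS16}.
We observe that it also excludes cycles under vertex destruction,
so the analysis of blocks in \cite[Rem.~9, Def.~11, Prop.~12]{KSS16} can be dropped.

\subsection*{Open Problems}

We do not treat the two conjectures above, nor the question from~\cite{KSS16}
whether $n^{3/2}$ is the worst-case order of social cost under the extreme destroyer.
It would be interesting to know whether the extremal choice in Theorem~\ref{thm:tree}
gives an equally short argument for graphs with cycles.

\section{Model and Notation}

Graphs are simple and undirected and have a vertex set $V$ of $n \geq 3$ players.
If $ab$ is an edge of $G$ and $c \neq a$ is not adjacent to $a$,
then the \emph{swap} $(a,b,c)$ of player $a$ produces the graph $G+(a,b,c) := G-ab+ac$.
A \emph{move} of $a$ is such a swap or the deletion of an edge $ab$.
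A connected graph is an SE if no player has a move that strictly lowers her cost.
Disconnected graphs have infinite cost, so we only consider moves that keep the graph connected.
A prime on any quantity refers to the graph after the move.

\paragraph{Vertex Destruction.}
For $x \neq v$, let $K(x,v)$ be the vertex set of the component of $G-x$ that contains $v$,
and put $K(v,v) := \{v\}$.
The \emph{relevance} of $x$ for $v$ and the \emph{separation} of $x$ are
\[
  \rel(x,v) := n - |K(x,v)| \qquad\text{and}\qquad \sep(x) := \sum_{v \in V} \rel(x,v) .
\]
Let $\Vmax$ be the set of vertices of maximum separation and $\nmax := |\Vmax|$.
The \emph{cost} $\cost(v)$ is the average of $\rel(x,v)$,
taken over $x \in V$ for the uniform destroyer and over $x \in \Vmax$ for the extreme destroyer.
The \emph{social cost} $\SC(G) := \sum_{v} \cost(v)$ is the corresponding average of $\sep(x)$.

\paragraph{Damage.}
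The \emph{damage} $d(x)$ is the number of unordered pairs of vertices
that lie in different components of $G-x$.
(In a tree, this is Freeman's betweenness~\cite{Fre77}.)
Since $\sep(x) = 2(n-1) + 2d(x)$, the max-sep vertices are those of maximum damage.
Put
\[
  f(j) := j\,(n-1-j), \qquad\text{so that}\qquad f(j) - f(j-1) = n - 2j .
\]
If the components of $G-x$ are divided into two groups with $j$ and $n-1-j$ vertices,
then $d(x) \geq f(j)$, with equality exactly if each group has at most one component.

\section{Uniform Vertex Destruction}

\begin{theorem}
  \label{thm:uniform}
  Under the uniform destroyer, each SE is two-connected or a star.
  Its social cost is $2(n-1)$ or $3n-5+\frac{2}{n}$, respectively.
\end{theorem}

\begin{proof}
  Let $G$ be an SE with a cutvertex $b$.
  Take neighbors $a$ and $c$ of $b$ in different components $A$ and $B$ of $G-b$;
  any neighbor of $b$ can play either role.
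  Consider the swap $(a,b,c)$.
  For $x \notin \{a,b,c\}$, the path $(a,c,b)$ replaces the edge $ab$,
  so $K(x,a)$ does not shrink.
  The set $K(b,a)$ grows by $|B|$ vertices.
  As $G$ is an SE, $K(c,a)$ must shrink by at least $|B|$ vertices.

  A cycle through $ab$ would lie in $A \cup \{b\}$ and thus avoid $c$,
  and then $K(c,a)$ would not shrink at all.
  So $ab$ is a bridge, and by symmetry so is $bc$.
  Hence $K(c,a) = V \setminus B$ and $K'(c,a) = A$,
  and we obtain $n - |B| - |A| \geq |B|$.

  Thus each edge $bc$ at a cutvertex $b$ is a bridge
  with fewer than $n/2$ vertices on the side of~$c$.
  This cannot hold for both sides, so $c$ is not a cutvertex.
  Being an end of a bridge, $c$ is a leaf.
  So all neighbors of $b$ are leaves and $G$ is a star.
  For the social cost, note that the center of a star has separation $n(n-1)$
  and that a vertex which is not a cutvertex has separation $2(n-1)$.
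\end{proof}

\section{Extreme Vertex Destruction}

Throughout this section, costs refer to the extreme destroyer.
We begin with the lower bound on the worst-case social cost.

\begin{theorem}
  \label{thm:lower}
  Let $t \geq 4$ and $0 \leq k \leq 4t-5$.
  Form a graph $G$ on $n = t(k+1)$ vertices from a clique $C$ of size $t$
  by joining each $u \in C$ to one end of a new path $P_u$ with $k$ vertices.
  Then $G$ is an SE under the extreme destroyer, and $\SC(G) = 2(n-1) + 2k(n-1-k)$.
  This is $\Theta(n^{3/2})$ if $k = \Theta(t)$, in particular for $k = 4t-5$.
\end{theorem}

\begin{proof}
  Since $n \geq 4k+4$, the function $f$ is strictly increasing on $[0,2k]$.
  The vertices of $C$ have damage $f(k)$, and each other vertex has damage $f(j)$ for some $j<k$.
  So $\Vmax = C$, which gives the formula for $\SC(G)$.
  If $k = \Theta(t)$, then $k = \Theta(\sqrt{n})$ and $\SC(G) = \Theta(kn) = \Theta(n^{3/2})$.

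  For $k=0$, the only moves are deletions; they keep the graph two-connected and change no cost.
  So let $k \geq 1$, and call the paths $P_u$ \emph{legs}.
  Let player $a$ remove an edge $ab$ and possibly insert an edge $ac$,
  with a connected result $G'$.

  \smallskip
  \textbf{Case 1:} \emph{$a$ lies on a leg $P_u$ and swaps to a vertex $c \notin P_u$.}
  Before the swap,
  \[
    \cost(a) = \frac{(n-k) + (t-1)(k+1)}{t} < \frac{2n}{t} \leq \frac{n}{2} .
  \]
  As $G'$ is connected, $a$ gives up her edge toward $C$.
  She takes the outer part of her leg along to~$c$, where $c \in P_w \cup \{w\}$ for some $w \in C$.
  If $w \neq u$, then $w$ now cuts off between $k+1$ and $2k$ vertices from the clique.
  If $w = u$, then $c = u$, and $w$ cuts off $k$ vertices in two pieces.
  Either way, $d'(w) > f(k)$.
  A vertex that is not on the $w$-$a$ path of $G'$ cuts off at most one piece,
  of at most $k$ vertices, so its damage is at most $f(k)$.
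  Hence each $x \in \Vmax'$ lies on that path, and so $K'(x,a) \subseteq P_u \cup P_w$.
  It follows that $\cost'(a) \geq n-2k > n/2$.

  \smallskip
  \textbf{Case 2:} \emph{All other moves.}
  In $G'$, each leg is still connected and adjacent to its clique vertex.
  This is clear if $ab$ lies in $C$.
  Otherwise, $ab$ is a bridge within some $P_u \cup \{u\}$,
  and its two sides are rejoined by $ac$ with $c \in P_u$.
  Also, $C$ has lost at most one edge, so it is still two-connected because $t \geq 4$.

  Let $x$ lie on a leg $P_u$.
  Its degree in $G'$ is at most $3$, and one component of $G'-x$ contains $V \setminus P_u$.
  So there are at most two further components, of sizes $r,s \geq 0$ with $r+s \leq k-1$, and
  \[
    d'(x) = f(r+s) + rs \leq f(k-1) + \tfrac{1}{4}(k-1)^2 < f(k-1) + n - 2k = f(k) .
  \]
  The strict inequality holds since $4t \geq k+5$ gives
  $4(n-2k) \geq (k+5)(k+1) - 8k = (k-1)^2 + 4$.

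  For $u \in C$, the graph $G'-u$ has the same two components as $G-u$, unless $ac$ joins them.
  That happens only if $c \in P_u$ and $a \in C \setminus \{u\}$, and then $d'(u) = 0$.
  So $\Vmax'$ is $C$, or $C$ without this one vertex $u$,
  and the vertices of $\Vmax'$ keep their relevance for $a$.
  In the first situation, $\cost'(a) = \cost(a)$.
  In the second, $\cost(a)$ is an average of terms $k+1$ and $n-1$,
  and the move drops a term $\rel(u,a) = k+1$.
  Dropping a smallest term does not lower an average.
\end{proof}

We now turn to trees.

\begin{theorem}
  \label{thm:tree}
  Under the extreme destroyer, no tree with $n \geq 6$ and $\nmax = 1$ is an SE.
\end{theorem}

\begin{proof}
  Let $T$ be a tree with $n \geq 6$ and $\Vmax = \{u\}$.
  Root $T$ at $u$, and call the components of $T-u$ \emph{branches}.
  Leaves have damage $0$ and all other vertices have positive damage,
  so there are at least two branches.

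  \smallskip
  \textbf{Case 1:} \emph{There are at least three branches.}
  Take the two smallest branches, breaking ties arbitrarily,
  and let $x$ be a vertex of largest damage in their union.
  Call the one that contains $x$ the branch $B$, and the other one $A$.
  Let $v$ be the neighbor of $u$ in $A$,
  let $w$ be a leaf of $T$ in the subtree rooted at $x$, and put $T' := T + (v,u,w)$.

  \emph{No vertex of $A$ is max-sep in $T'$.}
  For $y \in A$, the components of $T-y$ and $T'-y$ have the same vertex sets,
  so $d'(y) = d(y) \leq d(x)$.
  From $T-x$ to $T'-x$, the set $A$ leaves a component in which $p$ vertices stay behind
  and joins one with $q$ vertices, where $q = 0$ if $w = x$.
  The $p$ vertices include $u$ and a third branch, while the $q$ vertices lie in $B$.
  So $p > q$, and $d'(x) = d(x) + |A|\,(p-q) > d(x)$.

  \emph{Some vertex other than $w$ is max-sep in $T'$.}
  The third branch gives $n \geq 2|A|+2$.
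  The parent $z$ of $w$ cuts off $A \cup \{w\}$ in $T'$,
  so $d'(z) \geq f(|A|+1) \geq f(|A|) = d'(w)$.

  Hence $K'(y,v)$ contains $A$ for all $y \in \Vmax'$,
  and it contains $A \cup \{w\}$ for at least one of them.
  Since $K(u,v) = A$, player $v$ improves.

  \smallskip
  \textbf{Case 2:} \emph{There are exactly two branches $A$ and $B$, with $|A| \leq |B|$.}
  Then $|B| \geq 3$, so some $w \in B$ has at least two neighbors in $B$.
  Let $v$ be the neighbor of $u$ in $B$ and put $T' := T - uv + uw$.
  The components of $T'-w$ are $A \cup \{u\}$
  and at least two sets that partition $B \setminus \{w\}$. Therefore
  \[
    d'(w) \geq (|A|+1)(|B|-1) + (|B|-2) = |A||B| + (|B|-|A|) + (|B|-3) \geq |A||B| = d'(u) .
  \]
  So $\Vmax' \neq \{u\}$.
  In particular $T' \neq T$, and $(u,v,w)$ is indeed a swap.
  As $u$ has two neighbors in $T'$, the destruction of another vertex does not isolate her.
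  Hence $\cost'(u) < n-1 = \cost(u)$.
\end{proof}

The two closing remarks are not needed for the proofs above.
The first shows that the threshold in Theorem~\ref{thm:tree} cannot be lowered.

\begin{remark}
  \label{rem:five}
  The path on five vertices is an SE with $\nmax = 1$.
\end{remark}

\begin{proof}
  The middle vertex is the only max-sep vertex,
  and her swaps again give a path with her in the middle.
  All other players have cost $3$.
  Any swap gives a path or a three-leaf star with one edge subdivided.
  In both trees, the only max-sep vertex leaves components of at most two vertices,
  so no player has cost below $3$.
\end{proof}

The second remark explains the choice of $A$ in Case~1.
The proof in~\cite{KSS16} always moves a smallest branch to a leaf of a second smallest one.
It concludes that the moving player gains once some vertex other than that leaf is max-sep,
which overlooks max-sep vertices inside the moved branch.

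\begin{remark}
  \label{rem:gap}
  There is a tree with $\nmax = 1$ and three branches in which moving the smallest branch
  to a leaf of any other branch raises the cost of the moving player.
\end{remark}

\begin{proof}
  Join a vertex $u$ to the center $v$ of a star with $15$ vertices
  and to one end of each of two paths with $16$ vertices, so $n = 48$.
  Then $d(u) = 736$ and $d(v) = \binom{14}{2} + 14 \cdot 33 = 553$,
  while a vertex of degree at most $2$ has damage at most $23 \cdot 24 = 552$.
  So $\Vmax = \{u\}$ and $\cost(v) = 33$.
  If $v$ swaps $vu$ for an edge to the far end of either path,
  her damage stays $553$ and all other vertices have degree at most $2$.
  Hence $\Vmax' = \{v\}$ and $\cost'(v) = 47$.
\end{proof}

\end{document}
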